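# The Price of Asymmetry: Optimal Pulse Complexity and Single-Array Analog In-memory Training

Claude

*Autonomous unpublished manuscript*

**Abstract.** Analog in-memory computing (AIMC) promises to update all $n^2$ weights of a resistive crossbar at once. Real devices respond differently to up and down pulses, and the established remedies pay for this twice. They add an auxiliary array or a full-size digital buffer, and they write the weights one column at a time. We show that the second cost is unavoidable and the first is not. For devices with granularity $\Delta$ and monotone response functions of slope at least $\lambda$, every training algorithm needs $\Omega((\sqrt n+\lambda n)/\Delta)$ parallel pulse cycles in the worst case, even with perfect calibration and unlimited digital resources. This bound is attained for soft-bounds devices. We then give an algorithm that uses one array and $O(n)$ digital memory, and needs neither a symmetric point nor knowledge of the response functions. It matches the leading sample complexity of digital SGD on nonconvex objectives, down to an error floor linear in $\Delta$ and the read error. It spends $O(n)$ cycles per fully parallel update, and we show that this overhead is optimal.

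## 1 Introduction

An AIMC accelerator stores a weight matrix as the conductances of a crossbar, where it performs both matrix–vector products and weight updates. Consider the training problem

$$\min_{W\in\mathcal W} f(W):=\mathbb E_\xi[f(W;\xi)],\qquad \mathcal W:=[-1,1]^{n\times n}. \tag{1}$$

For a linear layer, each stochastic gradient is an outer product. The hardware exploits this: in one *pulse cycle* it drives the rows with $a\in\{-1,0,1\}^n$ and the columns with $b\in\{-1,0,1\}^n$, and cell $(i,j)$ receives the pulse $a_ib_j$ (Gokmen & Vlasov, 2016).

An up pulse adds $\Delta q_+(w)$ to a cell on average, and a down pulse subtracts $\Delta q_-(w)$. Here $\Delta=\Delta w_{\min}$ is the *granularity* and $q_\pm$ are the unknown *response functions*. With $F=(q_-+q_+)/2$ and $G=(q_--q_+)/2$, a cycle acts as

$$\mathbb E[W^+\mid W,u]=W+\Delta\,u\odot F(W)-\Delta\,|u|\odot G(W),\qquad u=ab^\top. \tag{2}$$

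The last term is the *update asymmetry*. It vanishes only at a *symmetric point* (SP), where $G=0$, and it biases SGD.

Tiki-Taka, Residual Learning and RIDER remove this bias by accumulating gradients on a second array and transferring the result to the weights (Gokmen & Haensch, 2020; Wu et al., 2025; Xiao et al., 2026). The convergence theory counts a full matrix increment as one step. In hardware, the transfer proceeds column by column. Since parallelism is the reason to update weights in memory, we first ask:

> **Q1)** *How many pulse cycles does training need on asymmetric devices, for the best possible algorithm?*

These methods also store at least one extra number per weight. Methods that track an unknown SP keep both an auxiliary array and an $n\times n$ digital matrix. This raises a second question:

> **Q2)** *Can one uncalibrated array, with no full-size buffer, learn from as few samples as digital SGD?*

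### 1.1 Our contributions

**C1)** We prove that every algorithm needs $\Omega((\sqrt n+\lambda n)/\Delta)$ cycles on a least-squares problem with condition number one (Theorem 2.3). The same theorem shows that an array holding a generic weight matrix can be pulsed fully in parallel in only an $O(1/(\lambda^2n))$ fraction of its cycles.

**C2)** We give a matching algorithm (Theorem 2.5). The pulse complexity is $\Theta(\sqrt n/\Delta)$ on ideal devices and $\Theta(n/\Delta)$ on any fixed soft-bounds device. Corollary 2.6 gives the transition between them.

**C3)** We propose Echo-SGD, which uses one array and $O(n)$ digital numbers. It finds an $\varepsilon$-stationary point of a smooth nonconvex objective with $O(Lf_0\sigma^2\varepsilon^{-4})+O(\varepsilon^{-3})$ samples, where $f_0$ is the initial optimality gap (Theorem 3.4 and Corollary 3.5). The analysis covers discrete noisy pulses, saturating responses, device variation and adversarial bounded read errors.

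### 1.2 Related works

Tiki-Taka and its successors combine an auxiliary array with digital filtering and chopping (Gokmen & Haensch, 2020; Gokmen, 2021; Rasch et al., 2024). Mixed-precision training accumulates the whole gradient digitally (Nandakumar et al., 2020; Wu et al., 2026b). Update thresholds reduce the bias empirically without extra storage (Chang et al., 2018). Occasional read-and-reprogram passes have long been used against saturation (Burr et al., 2015).

Exact convergence with two arrays and a known SP was proved for linear responses by Wu et al. (2024), and for general responses and strongly convex objectives by Wu et al. (2025; 2026a). The closest work is Xiao et al. (2026). It bounds the pulse cost of SP calibration (Kim et al., 2019) and proves an $O(K^{-1/2})+\Theta(\Delta)$ guarantee for RIDER with an unknown SP. That guarantee uses two arrays, a digital matrix, strong convexity and a lower bound on the stochastic gradient magnitudes.

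Earlier lower bounds concern the error of Analog SGD (Wu et al., 2024; Li et al., 2025) or the dependence of the iteration count on the response ratio (Wu et al., 2026a). We know of no earlier cycle lower bound for asymmetric crossbars that holds for all algorithms, and of no single-array guarantee like Theorem 3.4.

Our lower bound combines Maurey's sampling method (Pisier, 1981) with the tendency of soft-bounded synapses to forget (Fusi & Abbott, 2007). Its $\sqrt n$ term reflects the known factorization norm of random sign matrices (Linial et al., 2007). The last part of our convergence proof follows the envelope analysis of stochastic mirror descent (Davis & Drusvyatskiy, 2019; Zhang & He, 2018; Fatkhullin & He, 2024).

## 2 Pulse Complexity of Analog Training

### 2.1 Mathematical Model of the Crossbar

We write $\|\cdot\|$ for the Frobenius norm and $\|X\|_{\rm rms}:=(\mathbb E\|X\|^2)^{1/2}/n$. All cells obey the following model, each with its own interval and response functions.

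**Definition 2.1 (Resistive cell).** A cell has a closed state interval $I\supseteq[-2,2]$, which it never leaves. A pulse of sign $\pm$ moves it from $w$ to $w\pm\Delta Q$. Given the past, $Q$ has mean $q_\pm(w)$ and satisfies $0\le Q\le q_{\max}$. For $|w|\le2$ we also have $Q\ge q_{\min}>0$, and $q_\pm$ are $\Lambda$-Lipschitz on $[-2,2]$.

The randomness in $Q$ models write noise. The responses may vanish at the ends of $I$. We put $\kappa:=q_{\max}/q_{\min}$.

**Definition 2.2 (Monotone responses).** A cell is $\lambda$-monotone, with $\lambda\ge0$, if $q_+(w)+\lambda w$ is nonincreasing and $q_-(w)-\lambda w$ is nondecreasing on $I$.

This is the monotone class of Xiao et al. (2026, Definition C.1), with the ideal case $\lambda=0$ included. It contains the standard soft-bounds model

$$q_\pm(w)=s_\pm(1\mp w/\tau),\qquad I=[-\tau,\tau]. \tag{3}$$

### 2.2 Lower Bound for All Algorithms

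Let $W^*$ be uniform on $\{\pm1\}^{n\times n}$, let $x$ be uniform on $\{\pm1\}^n$, and consider

$$f(W)=\tfrac12\mathbb E_x\|(W-W^*)x\|^2=\tfrac12\|W-W^*\|^2. \tag{4}$$

A *controller* chooses each cycle adaptively. It may know $W^*$ and all response functions, observe the array exactly, and use unlimited digital memory and auxiliary arrays. Only cycles applied to the weight array are counted.

**Theorem 2.3 (Pulse lower bound).** *Let all cells be $\lambda$-monotone and let $q_{\max}\Delta\sqrt n\le1$. Suppose a controller uses at most $C$ cycles to take the array from $W_0$ to a state $W_C$ with $\|W_C-W^*\|_{\rm rms}\le1/4$. Assume one of the following:*

*(a) $W_0$ is independent of $W^*$.*

*(b) $\lambda>0$, $W_0\in[-2,2]^{n\times n}$ may depend on $W^*$, and the expected fraction of cells that receive fewer than $4/(\lambda\Delta)$ pulses is at most $1/100$.*

*Then, for an absolute constant $c>0$,*

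$$C\ \ge\ \frac c\Delta\max\Big\{\frac{\sqrt n}{q_{\max}},\ \frac{\lambda n}{q_{\max}^2}\Big\}.$$

The proof is in Appendix B. A cycle is described by only $O(n)$ bits. We show that a small random subset of the cycles, replayed with larger steps, approximately reproduces the final array. Asymmetry contracts the replay error, so that very few cycles need to be kept. Yet they must encode the $n^2$ bits of $W^*$.

Part (a) applies to training from scratch. For fixed $\lambda>0$ it gives $\Omega(n/\Delta)$, the cost of writing one column at a time. Perfect calibration does not help. The factor $1/\Delta$ that Xiao et al. (2026) found in the cost of calibration is therefore also present in training itself, multiplied by $n$.

Part (b) applies throughout training, even if the array starts at the optimum. Call a cycle *dense* if it pulses every cell. An accurate array that absorbs $\lceil4/(\lambda\Delta)\rceil$ dense cycles needs $\Omega(\lambda n/\Delta)$ cycles in total to be accurate again. Dense updates thus carry an overhead factor of $\Omega(\lambda^2n)$. This explains why fast methods send them to an auxiliary array, which does not have to hold the weights.

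**Remark 2.4.** Part (a) extends to composite weights $\sum_{r\le A}\gamma_rW^{(r)}$ with fixed gains, where $A\le2^n$ and $\sum_r|\gamma_r|\le\Gamma$ for some $\Gamma\ge1$. One counts the cycles on all $A$ arrays and replaces $q_{\max}$ by $\Gamma q_{\max}$ throughout.

### 2.3 Matching Upper Bound

Let $\rho$ bound $|G(w)|$ for all cells and all $|w|\le1$. A rank-one pattern on $k$ columns moves a typical cell toward its target at a rate of order $1/\sqrt k$, against a drift of at most $\rho$. This suggests strips of width

$$k:=\max\Big\{1,\ \min\big\{n,\ \lfloor(q_{\min}/(8\rho))^2\rfloor\big\}\Big\},$$

where $k=n$ if $\rho=0$.

> **Algorithm 1: Strip descent**
>
> Split the columns into $\lceil n/k\rceil$ strips of width at most $k$. For each strip, repeat $m$ times:
> 1. Draw $x$ with independent uniform signs on the strip and zeros elsewhere.
> 2. Apply the cycle $u=-\operatorname{sgn}((W-W^*)x)\,x^\top$, where $\operatorname{sgn}(0)=1$.

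**Theorem 2.5 (Pulse upper bound).** *Let all cells be $0$-monotone, let $q_{\max}\Delta\sqrt n\le1$, and let $W_0,W^*\in\mathcal W$. For a suitable $m=O(\sqrt k/\Delta)$, Algorithm 1 uses $O((\sqrt n+\rho n)/\Delta)$ cycles and ends with $\|W-W^*\|_{\rm rms}=O(\sqrt k\,\Delta)$. The constants depend only on $q_{\min}$ and $q_{\max}$.*

The proof is in Appendix C.

**Corollary 2.6 (Optimal pulse complexity).** *Consider cells of the form (3) with $\tau\in[3,\infty]$, cell-dependent $s_\pm\in[1/2,2]$, an SP in $[-1,1]$, and absolute constants $q_{\min},q_{\max}$. Let $\Delta\le c/\sqrt n$ for a small absolute constant $c$. Starting from $W_0=0$, the number of cycles necessary and sufficient to solve (4) to rms error $1/4$ is*

$$\Theta\Big(\frac{\sqrt n+n/\tau}{\Delta}\Big).$$

This follows from Theorems 2.3 and 2.5 with $\lambda=1/(2\tau)$ and $\rho=4/\tau$. Full parallelism survives only while $\tau\gtrsim\sqrt n$.

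## 3 Single-Array Training Algorithm

### 3.1 Basic Design

We now drop monotonicity and assume only Definition 2.1. An SP need not exist.

The accumulated drift in (2) depends on the number of pulses that each cell has received. Recording these counts would take $n^2$ numbers. Our first step makes the counts equal: we encode gradients with patterns that pulse *every* cell, so only the signs carry data. After $N$ cycles, each cell has drifted by approximately $-\ell G(w)$, where $\ell=N\Delta$, whatever the data were.

This drift can be reproduced without the data. Sending $N/2$ up pulses and $N/2$ down pulses to a column causes the same drift a second time. We call this the *echo*. If $y'$ and $y''$ are readings taken before and after it, then $2y'-y''$ approximates the column without its drift. We program that value and discard it, so only one column is ever stored.

**Assumption 3.1 (Smoothness).** The gradient of $f$ is $L$-Lipschitz on $[-2,2]^{n\times n}$. We write $f^*=\min_{\mathcal W}f$ and $f_0=f(W_0)-f^*$.

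**Assumption 3.2 (Stochastic gradients).** At any state $W\in[-2,2]^{n\times n}$, a fresh sample gives vectors $\delta,x\in\mathbb R^n$ with

$$\mathbb E[\delta x^\top]=\nabla f(W),\qquad \mathbb E\|\delta x^\top-\nabla f(W)\|^2\le\sigma^2,\qquad\|\delta\|_\infty\le M,\qquad\|x\|_\infty\le1.$$

Without loss of generality, $M\ge L$ and $\sigma\le nM$.

**Assumption 3.3 (Reads).** Reading a column returns each entry with an arbitrary error of magnitude at most $\eta$.

> **Algorithm 2: Echo-SGD**
>
> **Inputs:** $W_0\in\mathcal W$, an integer $B\ge1$ and an even integer $T\ge2$. Put $N=BT$, $\ell=N\Delta$ and $J=\lceil\kappa\log(3/\ell^2)\rceil$.
>
> In each epoch:
> 1. **Write.** For each of $T$ samples, obtain $(\delta,x)$ at the current state. Then, $B$ times, draw independent signs $a_i,b_j\in\{\pm1\}$ with $\mathbb Ea_i=-\delta_i/M$ and $\mathbb Eb_j=x_j$, and apply $ab^\top$.
> 2. **Refresh.** For each column in turn:
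>    - Read $y'$. Apply $N/2$ up pulses and then $N/2$ down pulses. Read $y''$.
>    - Set $v=\operatorname{clip}_{[-1,1]}(2y'-y'')$.
>    - Repeat $J$ times: read $y$, and send cell $i$ exactly $\lfloor(|v_i-y_i|-\eta)_+/(q_{\max}\Delta)\rfloor$ pulses of sign $\operatorname{sgn}(v_i-y_i)$.

### 3.2 Convergence Analysis

The effective stepsize is $\alpha:=B\Delta/M$. Let $W_t$ be the state at which sample $t$ is drawn. For $K$ a multiple of $T$, $W_K$ is the state after $K/T$ complete epochs. We measure stationarity by the projected gradient

$$\nabla_{\mathcal W}f(W):=L\big(W-\Pi_{\mathcal W}(W-\nabla f(W)/L)\big).$$

From here on, $\lesssim$ and $O(\cdot)$ hide constants that depend only on $q_{\min},q_{\max},\Lambda$.

**Theorem 3.4 (Convergence of Algorithm 2).** *Suppose Assumptions 3.1–3.3 hold. There is $\ell_0>0$, depending only on $q_{\min},q_{\max},\Lambda$, such that the following holds whenever $\sqrt{\Delta+\eta}\le\ell\le\ell_0$ and $K$ is a multiple of $T$.*

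*(i) For general $f$,*

$$\frac1K\sum_{t<K}\mathbb E\|\nabla_{\mathcal W}f(W_t)\|^2\lesssim\frac{f_0}{\alpha K}+L\alpha\sigma^2+n^2M^2\ell^2 .$$

*(ii) If $f$ is $\mu$-strongly convex with minimizer $W^*$ on $\mathcal W$, then*

$$\mathbb E\|W_K-W^*\|^2\lesssim e^{-q_{\min}\mu\alpha K/2}\|W_0-W^*\|^2+\frac{\alpha\sigma^2}{\mu}+\frac{n^2M^2\ell^2}{\mu^2}.$$

*(iii) The algorithm stores $O(n)$ digital numbers. Each epoch uses $n(J+2)$ column reads, $O(N)$ pulses per cell and $O(nN)$ cycles.*

The proof is in Appendix D. In each bound, the first two terms are those of digital SGD. For $\ell$ of order $\sqrt{\Delta+\eta}$, the third is a floor linear in $\Delta+\eta$.

**Corollary 3.5 (Sample complexity).** *There is a device-dependent constant $c>0$ for which the following holds with suitable $B$ and $T$.*

*(i) Let $\varepsilon^2\le\min\{Lf_0,n^2M^2\}$ and $\Delta+\eta\le c\,(\varepsilon/(nM))^2$. The left side of Theorem 3.4(i) is at most $\varepsilon^2$ after*

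$$K=O\Big(\frac{Lf_0\sigma^2}{\varepsilon^4}+\frac{nM^2f_0}{\varepsilon^3}\Big)$$

*samples and $O(nM^2f_0/\varepsilon^3)$ epochs.*

*(ii) Let $f$ be $\mu$-strongly convex, $\varepsilon\le n/2$ and $\Delta+\eta\le c\,(\mu\varepsilon/(nM))^2$. Then $\mathbb E\|W_K-W^*\|^2\le\varepsilon^2$ after*

$$K=O\Big(\Big(\frac{\sigma^2}{\mu^2\varepsilon^2}+\frac{nM^2}{\mu^2\varepsilon}\Big)\log\frac n\varepsilon\Big)$$

*samples.*

The leading term in (i) is that of digital SGD (Ghadimi & Lan, 2013), which is optimal for general smooth problems with bounded variance (Arjevani et al., 2023). The number of column reads is of lower order in $\varepsilon$. In (ii), the $\tilde O(\varepsilon^{-2})$ bound improves on the $O(\varepsilon^{-4})$ bound of Xiao et al. (2026), with no auxiliary array or digital matrix.

**Remark 3.6 (The overhead is optimal).** Echo-SGD spends $O(n)$ cycles per dense gradient cycle. Problem (4) satisfies our assumptions with $L=\mu=1$ and $M=3n$. For small $\Delta+\eta$, the algorithm therefore reaches and maintains rms error $1/4$ at the ends of epochs. By Theorem 2.3(b), on $\lambda$-monotone cells any method that does so while applying dense updates to the weights has overhead $\Omega(\lambda^2n)$. For fixed device parameters with $\lambda>0$, the two bounds match.

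## 4 Conclusions

Update asymmetry has an unavoidable cost in parallelism: it raises the pulse complexity from $\sqrt n/\Delta$ to $n/\Delta$. It does not force extra storage, calibration, or a larger leading-order sample complexity.

These results are theoretical, and we report no experiments. The constants are not optimized, so the bounds describe scaling and are not numerical design rules. We assume unbiased forward and backward passes, and no disturbance of unselected cells. It remains open whether one array with $O(n)$ memory can be optimal in samples and in total cycles simultaneously. Theorem 2.3(b) constrains only methods that pulse nearly all weight cells frequently.

# Appendix

## A Notations and Preliminaries

Write $q=q_{\max}$, and let $\Pi$ denote Euclidean projection. Put $X_+=q_+$ and $X_-=-q_-$. For a $\lambda$-monotone cell,

$$(w-w')\big(X_\pm(w)-X_\pm(w')\big)\le-\lambda(w-w')^2\qquad(w,w'\in I). \tag{5}$$

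Comparing $q_+(-2)$ with $q_+(2)$ gives $4\lambda\le q$. Hence $\lambda\Delta\le1/4$ whenever $q\Delta\le1$.

## B Proof of Theorem 2.3: Pulse Lower Bound

Pad the run with idle cycles so that it has exactly $C$ cycles. If the conclusion fails, one of the following holds:

$$\text{(I)}\ \ C\le\frac{c\sqrt n}{q\Delta},\qquad\qquad\text{(II)}\ \ \lambda>0\ \text{ and }\ C\le\frac{c\lambda n}{q^2\Delta}.$$

We derive a contradiction for small $c$. Here $o(1)$ denotes a quantity that tends to zero with $c$, uniformly in all other parameters.

**Step 1: Removing the write noise.** Let $\tilde W$ start at $W_0$ and receive the same pulses as $W$, but update by

$$\tilde w^+=\Pi_I\big(\tilde w+\Delta X_\pm(\tilde w)\big).$$

Fix a cell and put $e=w-\tilde w$. When the cell is pulsed, $|e^+|\le|e+\Delta Y|$ with $Y=\pm Q-X_\pm(\tilde w)$. We have $|Y|\le q$, since $\pm Q$ and $X_\pm(\tilde w)$ have the same sign. Given the past and the chosen pulse, (5) gives $e\,\mathbb EY\le-\lambda e^2$. Therefore

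$$\mathbb E(e^+)^2\le e^2+q^2\Delta^2.$$

If $\lambda>0$, the inequality $(e+y)^4\le e^4+4e^3y+8e^2y^2+3y^4$ also gives

$$\mathbb E(e^+)^4\le e^4-4\lambda\Delta e^4+8q^2\Delta^2e^2+3q^4\Delta^4\le e^4+\frac{7q^4\Delta^3}{\lambda}.$$

These bounds hold however the controller chooses its pulses. Sum them over the $C$ cycles and use $q\Delta\sqrt n\le1$. We obtain $\mathbb Ee_C^2\le c$ under (I), and $\mathbb Ee_C^4\le7c$ under (II). In both cases,

$$\|W_C-\tilde W_C\|_{\rm rms}=o(1). \tag{6}$$

**Step 2: Replaying a random subset of the cycles.** Put $p=n/(n+25C)$. Let $\beta_1,\dots,\beta_C$ be independent Bernoulli$(p)$ variables, independent of everything else. Define an array $Z$ with $Z_0=W_0$ in case (a) and $Z_0=0$ in case (b). When the controller pulses a cell in cycle $t$, update the corresponding entry by

$$z^+=\Pi_I\Big(z+\beta_t\frac\Delta pX_\pm(z)\Big).$$

Condition on $W^*$ and the controller's entire run. Then $\tilde W$ and the pulses are fixed, and only the $\beta_t$ are random. By (5), a pulsed cell satisfies

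$$\mathbb E(z^+-\tilde w^+)^2\le(1-2\lambda\Delta)\,\mathbb E(z-\tilde w)^2+\frac{2q^2\Delta^2}{p}.$$

A cell that receives $r\le C$ pulses therefore ends with

$$\mathbb E(z_C-\tilde w_C)^2\le(1-2\lambda\Delta)^r(z_0-w_0)^2+q^2\Delta^2\Big(1+\frac{25C}n\Big)\min\Big\{2C,\frac1{\lambda\Delta}\Big\}. \tag{7}$$

Under (I), the last term is at most $2c+50c^2$. Under (II), it is at most

$$q^2\Delta^2\sqrt{\frac{2C}{\lambda\Delta}}+\frac{25Cq^2\Delta}{\lambda n}\le\sqrt{2c}+25c.$$

The first term on the right of (7) vanishes in case (a). In case (b), its average over cells and runs is at most $4(e^{-8}+1/100)<0.042$. Together with (6), this gives

$$\|Z_C-W^*\|_{\rm rms}\le\tfrac14+\sqrt{0.042}+o(1)\le\tfrac12 \tag{8}$$

for a sufficiently small absolute constant $c$.

**Step 3: Counting information.** Let $\mathcal S=(\beta_1,\dots,\beta_C,Z_0)$, which is independent of $W^*$. Let $\mathcal M$ list the pulse patterns of the cycles with $\beta_t=1$. Each pattern has at most $9^n$ values, so, in bits,

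$$I(W^*;\mathcal M,\mathcal S)=I(W^*;\mathcal M\mid\mathcal S)\le pC\cdot2n\log_23<0.13\,n^2. \tag{9}$$

On the other hand, $Z_C$ is a function of $(\mathcal M,\mathcal S)$. An entry of $Z_C$ with the wrong sign has squared error at least $1$. By (8), the average probability of a wrong sign is at most $1/4$. The entries of $W^*$ are independent, so Fano's inequality and concavity of the binary entropy $h_2$ give

$$I(W^*;\mathcal M,\mathcal S)\ge\sum_{i,j}I\big(W^*_{ij};\operatorname{sgn}(Z_C)_{ij}\big)\ge n^2\big(1-h_2(1/4)\big)>0.18\,n^2.$$

This contradicts (9). ∎

For Remark 2.4, apply Steps 1 and 2 to each array. By the triangle inequality, the rms errors are multiplied by at most $\Gamma$, which is equivalent to replacing $q$ by $\Gamma q$. Naming the array costs at most $n$ more bits per retained cycle. The bound in (9) becomes $0.17n^2$, which still gives a contradiction.

## C Proof of Theorem 2.5: Pulse Upper Bound

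Fix a row and a strip. Let $e$ be the restriction of $W-W^*$ to these cells, and put $Y=\|e\|$. Define

$$s=q_{\min}\Delta/8,\qquad d=q\Delta\sqrt k.$$

Each cycle changes $Y$ by at most $d$. We first show that, given the past,

$$\mathbb E(Y^+)^2\le Y^2-2sY+d^2. \tag{10}$$

**Drift.** Monotonicity gives $q_-\ge q_{\min}$ on $I\cap[-1,\infty)$ and $q_+\ge q_{\min}$ on $I\cap(-\infty,1]$. In particular, $F\ge q_{\min}/2$ on $I$.

If $k=1$ and $e\ne0$, the pulse points toward the target and has mean size at least $q_{\min}\Delta$. This proves (10) for $k=1$, the case $e=0$ being immediate.

If $k\ge2$, then $\rho\sqrt k\le q_{\min}/8$. The pulse in column $j$ is $u_j=-\operatorname{sgn}(\langle e,x\rangle)x_j$. Conditioning on the other coordinates of $x$ shows that $e_j\mathbb Eu_j\le0$ for every $j$. Hölder's inequality and the bound $\mathbb E\langle e,x\rangle^4\le3Y^4$ give

$$\sum_je_j\mathbb Eu_j=-\mathbb E|\langle e,x\rangle|\le-Y/\sqrt3.$$

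Since $G$ is nondecreasing, $-e_jG(w_j)\le-e_jG(w_j^*)\le\rho|e_j|$. Hence

$$\sum_je_j\big(F(w_j)\mathbb Eu_j-G(w_j)\big)\le-\Big(\frac{q_{\min}}{2\sqrt3}-\rho\sqrt k\Big)Y\le-\frac{q_{\min}}8Y.$$

Now (2) implies (10).

**Final error.** We use an exponential drift argument (Hajek, 1982). Put

$$y_0=d^2/s,\qquad V=\sqrt{Y^2+y_0^2},\qquad a=\frac1{6y_0},\qquad\theta=\frac{as}6=a^2d^2.$$

By (10) and concavity, $\mathbb E[V^+-V]\le s(y_0-2Y)/(2V)$. This is at most $-s/3$ when $Y\ge y_0$, and at most $s/2$ otherwise. Also, $a|V^+-V|\le ad\le1$.

The inequality $e^t\le1+t+t^2$ for $|t|\le1$ now bounds $\mathbb Ee^{a(V^+-V)}$ by $1-\theta$ in the first case and by $1+4\theta$ in the second. In the second case $e^{aV}\le e^{\sqrt2/6}<1.3$. Thus, in both cases,

$$\mathbb Ee^{aV^+}\le(1-\theta)e^{aV}+7\theta.$$

Initially $V\le2\sqrt k+y_0$. After $m=\lceil6(2\sqrt k+y_0)/s\rceil$ cycles we therefore have $\mathbb Ee^{aV}\le8$, and so

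$$\mathbb EY^2\le16/a^2=O(k^2\Delta^2).$$

Summing over the $n\lceil n/k\rceil$ pairs of rows and strips gives rms error $O(\sqrt k\,\Delta)$. Since $q\Delta\sqrt k\le1$, we have $m=O(\sqrt k/\Delta)$. The total number of cycles is $O(n/(\sqrt k\,\Delta))=O((\sqrt n+\rho n)/\Delta)$. ∎

## D Proof of Theorem 3.4: Convergence of Algorithm 2

Let $V_r\in\mathcal W$ be the matrix of targets $v$ programmed in epoch $r$, with $V_0=W_0$. The algorithm never stores this matrix. We show that it follows an inexact mirror descent.

### D.1 Auxiliary lemmas

**Lemma D.1 (Program and verify).** *Suppose a cell starts in $[-2,2]$ at distance $d_0$ from a target $v\in[-1,1]$. During the $J$ programming rounds it stays between its initial state and $v$. It ends within $(3+q)\ell^2$ of $v$. In round $j=0,\dots,J-1$ it receives at most*

$$\frac{(1-1/\kappa)^jd_0+(2+q)\ell^2}{q\Delta}$$

*pulses.*

*Proof.* Let $d$ be the current distance, and let $m$ be the number of pulses in a round. If $m\ge1$, then $|v-y|>\eta$, so the pulses have the correct sign. Also $mq\Delta\le(|v-y|-\eta)_+\le d$, so the cell does not overshoot.

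Put $d_\infty=2\eta+q\Delta\le(2+q)\ell^2$. Since $mq\Delta\ge d-d_\infty$, the cell advances by at least $(d-d_\infty)/\kappa$. By induction,

$$d_j\le(1-1/\kappa)^jd_0+d_\infty.$$

The claims follow from $d_0\le3$, the choice of $J$, and $m\le d/(q\Delta)$. ∎

On $[-2,2]^{n\times n}$, define the separable function $\psi(W)=\sum_{ij}\psi_{ij}(W_{ij})$ by $\psi_{ij}''=1/F_{ij}$. Its Bregman divergence $D(Y,V)=\psi(Y)-\psi(V)-\langle\nabla\psi(V),Y-V\rangle$ satisfies

$$\frac{\|Y-V\|^2}{2q}\le D(Y,V)\le\frac{\|Y-V\|^2}{2q_{\min}}. \tag{11}$$

Put $h=\alpha T=\ell/M$. Below, $\mathbb E_r$ conditions on the past at the start of an epoch.

**Lemma D.2 (An epoch is a mirror step).** *Write $V=V_r$ and $V^+=V_{r+1}$. The epoch starts within $(3+q)\ell^2$ of $V$ entrywise, and all its states are within $O(\ell)$ of $V$ and lie in $[-2,2]^{n\times n}$. Moreover,*

$$V^+=\arg\min_{Y\in\mathcal W}\big\{h\langle\nabla f(V)+\mathcal E_1+\mathcal E_2,Y\rangle+D(Y,V)\big\}, \tag{12}$$

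*where*

$$\|\mathcal E_1\|\lesssim nM\ell\ \text{ surely},\qquad\mathbb E_r\mathcal E_2=0,\qquad h\,\mathbb E_r\|\mathcal E_2\|^2\lesssim\alpha\sigma^2+n^2M\Delta.$$

*Proof.* Assume inductively that the starting state $W$ satisfies $\|W-V\|_\infty\le(3+q)\ell^2$. The write and the echo together move each cell by at most $2q\ell$. For small $\ell_0$, these states remain in $[-2,2]$.

Let $W'$ and $W''$ collect the states of the cells before and after their echoes. Let $g_t=\delta_tx_t^\top$ be the gradients of this epoch. In a write cycle, every pulse has magnitude one and conditional mean $\bar u=-(g_t)_{ij}/M\in[-1,1]$. The conditional mean step is

$$\Delta\big(\bar uF(w)-G(w)\big)=\Delta\Big(\frac{1+\bar u}2q_+(w)-\frac{1-\bar u}2q_-(w)\Big),$$

which is $\Delta\Lambda$-Lipschitz in $w$. Replacing $w$ by $V_{ij}$ costs $O(\Delta\ell)$ per cycle, and hence $O(\ell^2)$ over $N$ cycles. The same argument applies to the echo. With entrywise remainders that are bounded surely, we obtain

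$$\begin{aligned}W'&=W-\alpha F(V)\odot\textstyle\sum_tg_t-\ell G(V)+\Xi_1+O(\ell^2),\\W''&=W'-\ell G(V)+\Xi_2+O(\ell^2).\end{aligned}$$

Each entry of $\Xi_1$ and $\Xi_2$ is a sum of $N$ martingale differences with conditional variance at most $q^2\Delta^2$. Thus $\mathbb E_r\Xi_i=0$ and $\mathbb E_r\|\Xi_i\|^2\le n^2q^2\ell\Delta$.

Let $U$ be the matrix of unclipped targets $2y'-y''$. It equals $2W'-W''+O(\eta)$. The two terms containing $G$ cancel, leaving

$$U=V-\alpha F(V)\odot\textstyle\sum_tg_t+\Xi_1-\Xi_2+O(\ell^2). \tag{13}$$

Also $\|U-V\|_\infty\lesssim\ell$ surely, because $W'$ and $W''$ are within $O(\ell)$ of $V$. So $U\in[-2,2]^{n\times n}$ for small $\ell_0$, and programming starts at distance $O(\ell)$ from $V^+=\Pi_{\mathcal W}U$. Lemma D.1 gives the state bounds and closes the induction.

Since $1/F$ is Lipschitz, $\nabla\psi(U)-\nabla\psi(V)=(U-V)/F(V)+O(\ell^2)$ entrywise. Substituting (13) yields

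$$\nabla\psi(U)=\nabla\psi(V)-h\big(\nabla f(V)+\mathcal E_1+\mathcal E_2\big),$$

where

$$\mathcal E_1=\frac1T\sum_t\big(\nabla f(W_t)-\nabla f(V)\big)+\frac{O(\ell^2)}h,\qquad\mathcal E_2=\frac1T\sum_t\big(g_t-\nabla f(W_t)\big)-\frac{\Xi_1-\Xi_2}{hF(V)}.$$

Smoothness and $L\le M$ give $\|\mathcal E_1\|\lesssim nM\ell$. The error $\mathcal E_2$ is centered, with $\mathbb E_r\|\mathcal E_2\|^2\lesssim\sigma^2/T+n^2\ell\Delta/h^2$, as claimed.

Finally, $D(\cdot,U)$ is separable and convex with its minimum at $U$. Clipping $U$ therefore minimizes it over $\mathcal W$, which is (12). ∎

### D.2 Main proof

Put $\mathcal E=\mathcal E_1+\mathcal E_2$, and let $\beta\lesssim nM\ell$ be the deterministic bound on $\|\mathcal E_1\|$. Since $\Delta\le\ell^2$ and $hM\le1$, there is a deterministic $\Sigma$ with

$$qh\,\mathbb E_r\|\mathcal E\|^2\le\Sigma\lesssim\alpha\sigma^2+n^2M\ell^2.$$

**One-step inequality.** Let $Y\in\mathcal W$ be determined at the start of the epoch. The optimality condition for (12) gives

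$$D(Y,V^+)\le D(Y,V)-D(V^+,V)+h\langle\nabla f(V)+\mathcal E,\ Y-V^+\rangle.$$

Split $Y-V^+=(Y-V)+(V-V^+)$, and use

$$\begin{aligned}\langle\nabla f(V),V-V^+\rangle&\le f(V)-f(V^+)+\tfrac L2\|V^+-V\|^2,\\h\langle\mathcal E,V-V^+\rangle&\le\tfrac1{4q}\|V^+-V\|^2+qh^2\|\mathcal E\|^2.\end{aligned}$$

For small $\ell_0$ we have $hL\le\ell\le1/(2q)$. By (11), the term $-D(V^+,V)$ then absorbs both multiples of $\|V^+-V\|^2$. Taking expectations,

$$\mathbb E_r\big[D(Y,V^+)+hf(V^+)\big]\le D(Y,V)+hf(V)-h\langle\nabla f(V),V-Y\rangle+h\beta\|V-Y\|+h\Sigma. \tag{14}$$

**Part (i).** Put $\gamma=2Lq$ and

$$\Phi(V)=\min_{Y\in\mathcal W}\{f(Y)+\gamma D(Y,V)\}.$$

The minimized function is strongly convex. Denote its minimizer by $\hat V$. We have $f^*\le\Phi(V)\le f(V)$, so (11) gives $f(V)-f(\hat V)\ge L\|V-\hat V\|^2$. By smoothness,

$$\langle\nabla f(V),V-\hat V\rangle\ge\tfrac L2\|V-\hat V\|^2.$$

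Apply (14) with $Y=\hat V$, and use $\Phi(V^+)\le f(\hat V)+\gamma D(\hat V,V^+)$. For $\Psi=\Phi+\gamma hf$, Young's inequality gives

$$\mathbb E_r\Psi(V^+)\le\Psi(V)-\gamma h\Big(\frac L4\|V-\hat V\|^2-\frac{\beta^2}L-\Sigma\Big).$$

Since $\gamma h\le1$, we have $\Psi(V_0)-\inf_{\mathcal W}\Psi\le2f_0$. Sum over $R=K/T$ epochs and use $hR=\alpha K$ and $L\le M$:

$$\frac{L^2}R\sum_{r<R}\mathbb E\|V_r-\hat V_r\|^2\lesssim\frac{f_0}{\alpha K}+L\alpha\sigma^2+n^2M^2\ell^2. \tag{15}$$

Optimality of $\hat V$ means that

$$\hat V=\Pi_{\mathcal W}\Big(\hat V-\tfrac1L\big[\nabla f(\hat V)+\gamma(\nabla\psi(\hat V)-\nabla\psi(V))\big]\Big).$$

Projection is nonexpansive, so $\|\nabla_{\mathcal W}f(V)\|\le(3+2\kappa)L\|V-\hat V\|$. The map $\nabla_{\mathcal W}f$ is $3L$-Lipschitz, and every $W_t$ in the epoch satisfies $\|W_t-V\|\lesssim n\ell$. Combining these facts with (15) proves (i).

**Part (ii).** Take $Y=W^*$ in (14). Strong convexity gives

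$$\langle\nabla f(V),V-W^*\rangle\ge f(V)-f^*+\tfrac\mu2\|V-W^*\|^2.$$

Using $f(V^+)\ge f^*$, Young's inequality and (11), we get

$$\mathbb E_rD(W^*,V^+)\le\Big(1-\frac{q_{\min}\mu h}2\Big)D(W^*,V)+h\Big(\frac{\beta^2}\mu+\Sigma\Big).$$

Iterate this inequality, apply (11), and use $\mu\le M$ and $\|W_K-V_R\|\lesssim n\ell^2$. This proves (ii).

**Part (iii).** The algorithm stores only the current sample, a constant number of column vectors, and counters. The write uses $N$ cycles, and each column's echo uses $N$ more. All cells of one column can be programmed in parallel. By Lemmas D.1 and D.2, programming a column takes

$$O\big((\ell+J\ell^2)/\Delta\big)=O(N)$$

cycles, since $J\ell=O(1)$. The counts follow. ∎

### D.3 Proof of Corollary 3.5

Let $c_1>0$ be a small device-dependent constant. In case (i), put

$$\ell_*=\frac{c_1\varepsilon}{nM},\qquad\alpha_*=\min\Big\{\frac{c_1\varepsilon^2}{L\sigma^2},\frac{\ell_*}{2M}\Big\}.$$

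In case (ii), put

$$\ell_*=\frac{c_1\mu\varepsilon}{nM},\qquad\alpha_*=\min\Big\{\frac{c_1\mu\varepsilon^2}{\sigma^2},\frac{\ell_*}{2M}\Big\}.$$

In both cases $\ell_*\le\ell_0$. Since $\sigma\le nM$ and $\mu\le L\le M$, we also have $\alpha_*M\ge\ell_*^2$. Taking $c=c_1^2/4$ ensures $\Delta+\eta\le\ell_*^2/4$. Choose

$$B=\lfloor\alpha_*M/\Delta\rfloor,\qquad T=2\lfloor\ell_*/(2B\Delta)\rfloor.$$

Then $B\ge1$, $T\ge2$, $\alpha\in[\alpha_*/2,\alpha_*]$ and $\ell\in[\ell_*/2,\ell_*]$. So Theorem 3.4 applies.

Run $R=\lceil f_0/(c_1h\varepsilon^2)\rceil$ epochs in case (i), and $R=\lceil\log(n/\varepsilon)/(c_1\mu h)\rceil$ epochs in case (ii). For small $c_1$, each of the three error terms, including its hidden constant, is at most $\varepsilon^2/3$. The quantities being rounded up are at least one, so rounding costs at most a factor of two. Substituting into $K=Rh/\alpha$ gives the stated bounds. ∎
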